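# The Optimal Number of Centers for No-Substitution $k$-Median Clustering Between Random and Adversarial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In no-substitution clustering, each point of a stream must be accepted as a center, or rejected for good, when it arrives. For $k$-median, a constant approximation is known with $O(k\log^2k)$ centers when the order is uniformly random. An adversarial order forces a number of centers linear in the stream length. We determine the optimal number of centers for a family of orders spanning the range between these extremes. Each point becomes available at a uniformly random time $u$. An adversary may delay it until a deadline $g(u)$, and may also hold up to $b$ points past their deadlines. We give one deterministic constant-approximation algorithm, which knows neither $g$ nor $b$. With failure probability $\delta$, its expected number of centers is of order
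$$(k+b)\sum_{j\ge0:\ g(2^{-j})\ge \delta/(2k)}2^j g(2^{-j}).$$
We prove a matching lower bound, up to constant factors in the bound and in $\delta$, whenever the adversary can double arrival times or hold $100k$ points. The lower bound applies to every finite approximation factor.

## 1 Introduction

In the *no-substitution* setting of Hess and Sabato (2020), data points are observed one at a time, and choosing a center is an irreversible action that can be applied only to the current point. The selected centers should have a near-optimal $k$-median risk on the whole data set, and there should be few of them.

The arrival order decides what is possible. In an adversarial order, $\Omega(n)$ of the $n$ points must be selected, already for $k=2$ (Moshkovitz, 2021). In a uniformly random order, Hess, Moshkovitz and Sabato (2021) obtain a constant approximation with probability $1-\delta$ using $O(k\log^2(k/\delta))$ centers. They identify the random order as the one limitation of their result. They expect the guarantees to degrade gracefully when the order is only approximately random, and leave the treatment of such orders open.

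This question matters in their motivating applications. Patients may fall ill at random times, but the delay before they reach a clinic depends on who they are. We therefore let each point become available at a random time and let an adversary delay it. A deadline function $g$ and a holding capacity $b$ measure the adversary's power. The model contains the uniformly random order, the fully adversarial order, and the bounded adversaries of Guha and McGregor (2006).

**Main result.** We show that the number of centers is governed by one quantity,
$$\Gamma_g(\eta):=\sum_{j\ge0:\ g(2^{-j})\ge\eta}2^jg(2^{-j}).$$
Our algorithm, `DelayNSC`, receives only $k$ and $\delta$. It obtains a constant approximation with probability $1-\delta$, and selects $O\big((k+b)\Gamma_g(\delta/(2k))\big)$ centers in expectation (Theorem 4.1). Conversely, $\Omega\big((k+b)\Gamma_g(C_0\delta/k)\big)$ centers are necessary, for a universal constant $C_0$, even for an algorithm that knows $g$, $b$ and $n$ (Theorem 4.2).

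For example, if arrival times can be stretched by a factor $\Lambda\ge2$, the optimal number of centers is $\Theta(\Lambda(k+b)\log(k/\delta))$. Thus the degradation is graceful under proportional delays, although $O(k)$ centers do not suffice. Additive delays behave differently. Adding a delay of $\delta/(4k)$ costs only a constant factor, while adding $C_0\delta/k$ rules out every bound independent of $n$. We also show that, for constant $\Lambda$ and $\delta$, a quasi-linear number of centers suffices when the underlying times are only pairwise independent.

**Limitations.** The lower bound requires $\delta$ to be below a universal constant, and requires either $g(u)\ge\min\{1,2u\}$ or $b\ge100k$. In particular, it makes no claim about the exactly uniform order. The upper bound has neither restriction. The algorithm runs in polynomial time but stores all observed points. We have not optimized constants.

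**Paper structure.** Section 2 reviews related work, and Section 3 defines the model. Section 4 states the theorems and presents the algorithm. Section 5 states the main lemmas and outlines the proofs, which are completed in the appendices. Section 6 lists open questions.

## 2 Related Work

Table 1 compares upper bounds for no-substitution clustering. For adversarial orders, Liberty et al. (2016), Bhaskara and Ruwanpathirana (2020), and Bhattacharjee and Moshkovitz (2021) give bounds that depend on the stream length and on the geometry of the data. For uniformly random orders, Hess and Sabato (2020) select exactly $k$ centers, with an additive error that depends on the diameter. Moshkovitz (2021) and Hess et al. (2021) remove all assumptions on the data.

**Table 1.** Upper bounds for a constant failure probability.

| Reference | Order | Assumptions | Approximation | Centers |
|---|---|---|---|---|
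| Bhaskara and Ruwanpathirana | adversarial | bounded aspect ratio | constant | $O(k\log^2n)$ |
| Hess and Sabato | uniform | bounded diameter | constant + additive | $k$ |
| Moshkovitz | uniform | none | exponential in $k$ | $O(k^5)$ |
| Hess et al. | uniform | none | constant | $O(k\log^2k)$ |
| This work | stretch $\Lambda\ge1$, capacity $b\ge0$ | none | constant | $O(\Lambda(k+b)\log k)$ |

Intermediate orders have been studied for online facility location. Lang (2018) determines the competitive ratio against a $t$-bounded adversary. He also gives a streaming $k$-median algorithm that stores $O(k\log t)$ points and may discard them later. Our results show that irrevocable selection makes the dependence on $t$ linear. Grandoni et al. (2026) treat randomly ordered batches, and Hebbar et al. (2026) treat adversarial orders preceded by a corrupted sample. In facility location the price of a center is given, whereas here it must be learned from a prefix that the adversary distorts. For secretary problems, Kesselheim et al. (2015) study non-uniform orders, including limited independence, and Bradac et al. (2020) use continuous arrival times to define a semi-random model.

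We use several earlier ideas. The idle prefix of length about $\delta/k$ and the division into doubling phases come from Hess et al. (2021). The radii and greedy rule of Section 4.1 are due to Mettu and Plaxton (2003). Bădoiu et al. (2005) showed that the sum of these radii estimates the facility location cost. Sequences converging to a dense spot are the classical obstacle in online facility location (Fotakis, 2008). Our lower bound combines exponentially separated scales, as in Moshkovitz (2021), with the difficulty of estimating a support size (Raskhodnikova et al., 2009). In place of moment matching, it uses the delays to make two observed processes coincide.

## 3 Setting and Notation

Let $(X,\rho)$ be a metric space with $n$ points, and let $k\ge2$. Write $\rho(x,T)=\min_{y\in T}\rho(x,y)$, with $\rho(x,\emptyset)=\infty$, and $R(S,T)=\sum_{x\in S}\rho(x,T)$. Let $\mathrm{OPT}$ minimize the *risk* $R(X,T)$ over sets $T\subseteq X$ of size at most $k$, and put $R^*=R(X,\mathrm{OPT})$. The closed ball of radius $a$ around $x$ is $B(x,a)$. We write $\log$ for the base-2 logarithm, $a_+=\max\{a,0\}$, and $\log^+a=\log\max\{a,1\}$.

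Each point $x$ has an independent *clock* $U_x$, uniform on $(0,1)$. Let $Q_u=\{x:U_x\le u\}$. A *deadline function* is a non-decreasing $g:(0,1]\to(0,1]$ with $g(u)\ge u$. Let $b\ge0$ be an integer.

**Definition 3.1.** A *$(g,b)$-adversary* sees $X$ and all the clocks, and may be randomized. It chooses an arrival order and timestamps $\tau_x\in[U_x,1]$ that are non-decreasing along this order. Just before any point $x$ arrives, at most $b$ of the points $y$ that have not yet arrived may be *overdue*, meaning $g(U_y)<\tau_x$.

For $b=0$, this says exactly that $U_x\le\tau_x\le g(U_x)$ for all $x$.

When $x$ arrives, the algorithm learns $\tau_x$ and the distances from $x$ to the earlier points. It must then decide whether to select $x$. It never sees the clocks. We write $P_x$ for the prefix of the stream ending with $x$, and $T_{\rm out}$ for the final selected set.

The model includes the following cases.

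* **Uniform and adversarial orders.** These are $g(u)=u$ with $b=0$, and $g\equiv1$, respectively.
* **Bounded adversaries.** A $(b+1)$-bounded adversary, in the convention of Lang (2018), rearranges a uniform order so that each point overtakes at most $b$ others. These are the orders obtained for $g(u)=u$. Given $n$ and $b$, the algorithm can supply its own timestamps. It draws $n$ uniform variables, sorts them, and regards them as the clocks of the original order. It stamps the $i$-th arrival with the variable of rank $\min\{n,i+b\}$. This satisfies Definition 3.1, since the $i$-th arrival has original position at most $i+b$.
* **Biased arrival times.** Suppose the points arrive at independent times $t_x\in[0,1]$, with point-dependent densities between $1/\sigma$ and $\sigma$. Let $U_x$ be the quantile of $t_x$ in its own distribution, and let $\tau_x=\min\{1,\sigma t_x\}$. Then Definition 3.1 holds with $g(u)=\min\{1,\sigma^2u\}$ and $b=0$.

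## 4 The algorithm

We first state the guarantees of `DelayNSC`. All implied constants are universal unless noted otherwise.

**Theorem 4.1.** *Let $k\ge2$, $\delta\in(0,1)$ and $\eta=\delta/(2k)$. For every finite metric space and every $(g,b)$-adversary, the output of `DelayNSC` satisfies the following.*

1. *With probability at least $1-\delta$, $R(X,T_{\rm out})\le151R^*$. This uses only that $\mathbb P[\tau_x<\eta]\le\eta$ for each $x$.*
2. *For every $t\ge0$, with probability at least $1-4e^{-t}$, $|T_{\rm out}|=O\big((k+b+t)\Gamma_g(\eta)\big)$. Hence $\mathbb E|T_{\rm out}|=O\big((k+b)\Gamma_g(\eta)\big)$.*
3. *Suppose the clocks are uniform but only pairwise independent. For $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, $|T_{\rm out}|=O\big((k+b)J\,\Gamma_g(\eta)/\varepsilon^2\big)$, where $J$ is the number of terms in $\Gamma_g(\eta)$.*

The next theorem shows that part 2 is optimal.

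**Theorem 4.2.** *Let $C_0=10^5$, $k\ge2$ and $0<\delta\le1/C_0$. Suppose that $g(u)\ge\min\{1,2u\}$ for all $u$, or that $b\ge100k$. Let $\alpha:\mathbb N\to[1,\infty)$ be arbitrary. Consider a randomized algorithm, which may know $g$, $b$ and $n$. Suppose that on every metric space and against every $(g,b)$-adversary, its risk is at most $\alpha(n)R^*$ with probability at least $1-\delta$. Then*
$$\sup\mathbb E|T_{\rm out}|=\Omega\big((k+b)\,\Gamma_g(C_0\delta/k)\big),$$
*where the supremum is over finite metric spaces and $(g,b)$-adversaries. If $\Gamma_g(C_0\delta/k)=\infty$, the supremum is infinite.*

Evaluating the sum gives Table 2.

**Table 2.** The optimal expected number of centers, for $\delta\le1/C_0$. Deadlines are capped at 1.

| Adversary | Number of centers |
|---|---|
| $g(u)=\Lambda u$, $\Lambda\ge2$ | $\Theta(\Lambda(k+b)\log(k/\delta))$ |
| $t$-bounded, $t>100k$ | $\Theta(t\log(k/\delta))$ |
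| $g(u)=2u^\gamma$, $0<\gamma<1$ | $\Theta_\gamma\big((k+b)(k/\delta)^{1/\gamma-1}\big)$ |
| $g(u)=2u+w$, $0\le w\le\delta/(4k)$ | $\Theta((k+b)\log(k/\delta))$ |
| $g(u)=2u+w$, $w\ge C_0\delta/k$ | unbounded as $n\to\infty$ |

### 4.1 Radii and prices

For a nonempty $S\subseteq X$, a point $x\in X$ and $f>0$, the *radius* $r(x,S,f)$ is the unique $r>0$ satisfying
$$\sum_{y\in S}(r-\rho(x,y))_+=f.$$
Define
$$\Phi(S,f)=\frac1f\sum_{y\in S}r(y,S,f),\qquad\Phi(\emptyset,f)=0.$$
Informally, $\Phi(S,f)$ is the number of clusters in $S$ when a center costs $f$.

For nonempty $S$, the function $\Phi(S,\cdot)$ is continuous, equals $|S|$ for small $f$, and tends to 1 as $f\to\infty$. If $|S|\ge2k$, let $\operatorname{price}(S)$ be the largest $f$ with $\Phi(S,f)\ge2k$. Equality holds at this value. If $|S|<2k$, let $\operatorname{price}(S)=0$. Each radius is piecewise linear in $f$ with at most $|S|$ pieces, so prices can be computed in polynomial time.

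The *greedy set* $Z(S,f)$ is built by scanning $S$ in non-decreasing order of radius. A point $y$ is kept if no previously kept point lies within distance $2r(y,S,f)$ of it.

### 4.2 The clustering algorithm: `DelayNSC`

> **Algorithm 1: `DelayNSC`.** Input: $k$, $\delta$, and sequential access to the stream.
>
> 1. Read the points with $\tau_x<\eta:=\delta/(2k)$, selecting none. Call this *idle prefix* $A$, and let $f_0=\operatorname{price}(A)$.
> 2. If $|A|\ge2k$, let $Z_0=Z(A,f_0)$ and $m_z=f_0/r(z,A,f_0)$ for $z\in Z_0$. Otherwise let $Z_0=A$ and $m_z=1$. Give each $z\in Z_0$ a budget $h_z=m_z/(8k)$.
> 3. For each later point $x$, with $T$ the set selected so far:
>    * (a) If $|P_x|<2k$, **select** $x$ and go to the next point.
>    * (b) Set $f_x=\max_{y\in P_x}\operatorname{price}(P_y)$, $\ r_x=r(x,P_x,f_x)$ and $s_x=r_x/f_x$.
>    * (c) If some $z\in Z_0$ has $\rho(x,z)\le2r_x$ and $h_zs_x\ge2$, then one such $z$ *blocks* $x$: decrease $h_z$ by 1 and reject $x$.
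>    * (d) Otherwise, **select** $x$ if and only if $\rho(x,T)>6r_x$.

**Challenges and solutions.** The price never exceeds $2R^*/k$, whatever the order. Once half of a cluster has arrived, its points have small radii, so step (d) places a center near it. Thus the risk guarantee needs randomness only to keep important sets out of the idle prefix.

The idle prefix also creates the main difficulty. It may contain a very dense spot with no selected center nearby. The adversary can then send points at geometrically decreasing distances from that spot. Step (d) alone would select all of them, and there can be about $\log n$ such points.

Step (c) makes the algorithm wait for a point close to the spot. It cannot wait indefinitely, because such a point may never come, and it does not know how long the delays are. The budgets resolve this. A spot blocks only a small number of points relative to its own mass, which protects the risk. As its budget falls, it blocks only points with a large value of $s_x$. We show that the sum of these values is small under every $(g,b)$-adversary, which protects the number of centers.

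## 5 Analysis

### 5.1 Properties of radii

For a nonempty $W\subseteq X$, its *late half* is $W^+=\{y\in W:|W\cap P_y|\ge|W|/2\}$. Note that $|W^+|\ge|W|/2$.

**Lemma 5.1.** *Let $S\subseteq X$ be nonempty and let $f>0$.*

1. *The radius $r(x,S,f)$ is 1-Lipschitz in $x$, non-increasing in $S$ and increasing in $f$. The ratio $r(x,S,f)/f$ is non-increasing in $f$, and is at most 1 if $x\in S$.*
2. *For nonempty $C\subseteq S$, $r(x,S,f)\le(f+R(C,\{x\}))/|C|$. In particular, if $W$ lies in a ball of radius $a$ and $y\in W^+$, then $r(y,P_y,f)\le2f/|W|+2a$.*
3. *For every nonempty $T\subseteq X$, $\Phi(S,f)\le|T|+2R(S,T)/f$.*
4. *Write $r(y)=r(y,S,f)$ and $Z=Z(S,f)$. Each $y\in S$ has a representative $z\in Z$ with $r(z)\le r(y)$ and $\rho(y,z)\le2r(y)$. The open balls of radius $r(z)$ around the points $z\in Z$ are disjoint, and each contains at least $f/r(z)$ points of $S$. Moreover, $|Z|\le\Phi(S,f)$ and $R(S,Z)\le2f\Phi(S,f)$.*

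*Proof.* The function $a\mapsto\sum_{y\in S}(a-\rho(x,y))_+$ is convex and non-decreasing, vanishes at 0, and is at least $a$ when $x\in S$. Together with the triangle inequality, this gives part 1. Part 2 follows from $f\ge\sum_{y\in C}(r(x,S,f)-\rho(x,y))$.

For part 3, let $C$ be the cluster of $c\in T$ in $S$. Parts 1 and 2 give
$$\sum_{y\in C}r(y,S,f)\le R(C,\{c\})+|C|\,r(c,S,f)\le f+2R(C,\{c\}).$$
Sum over $c\in T$.

In part 4, representatives exist by the greedy rule. The rule also gives $\rho(z,z')>r(z)+r(z')$ for distinct $z,z'\in Z$. Each point of the open ball around $z$ contributes at most $r(z)$ to a sum equal to $f$, which gives the bound on its size. Each such point also satisfies $r(y)\ge r(z)-\rho(y,z)$, so the radii in this ball sum to at least $f$. Hence $|Z|\le\Phi(S,f)$. The risk bound follows by using the representatives. ∎

Applying part 3 with $T=\mathrm{OPT}$ shows that, for every $S\subseteq X$,
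$$\operatorname{price}(S)\le f^*:=2R^*/k.\tag{1}$$

### 5.2 Theorem 4.1: proof overview

Call a point *ordinary* if it reaches step (b). Call it *active* if it is outside $A$ and is not blocked. Set $r_y=0$ for points selected in step (a). Once an active point $y$ has been processed,
$$\rho(y,T)\le6r_y.\tag{2}$$
Appendix A proves the risk bound by finding an active point of small radius near each optimal center.

To count centers, call a selected ordinary point $x$ *irregular* if some $w\in X$ satisfies
$$\rho(x,w)\le1.1r_x\quad\text{and}\quad|P_x\cap B(w,r_x/10)|\ge10/s_x.$$
The other selected ordinary points are *regular*. For a set $S$ of ordinary points, define
$$\operatorname{load}(S)=|\{x\in S:x\text{ is regular}\}|+2\sum_{x\in S}s_x.$$
The load is additive over disjoint sets and is at most $3|S|$. The next two lemmas hold for every arrival order. They are proved in Appendix B.

**Lemma 5.2.** *If $S$ is the set of all ordinary points, then $|T_{\rm out}|\le2k+2k\log(32k^2)+\operatorname{load}(S)$.*

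Given $Z\subseteq X$ and $f>0$, put $d_y=\min\{1,\rho(y,Z)/f\}$. The *cell* $C_z$ of $z\in Z$ consists of the points with $d_y<1$ whose nearest point in $Z$ is $z$, with ties broken by a fixed rule.

**Lemma 5.3.** *Let $A'\subseteq B'\subseteq X$. Let $S$ be a set of ordinary points, each satisfying $A'\subseteq P_x\setminus\{x\}$, $P_x\subseteq B'$ and $f_x\ge f$. Then, for every $Z\subseteq X$,*
$$\operatorname{load}(S)\le11|Z|+28\sum_{y\in B'}d_y+5\sum_{z\in Z}\log^+\frac{|C_z\cap B'|}{1+|C_z\cap A'|}.$$

The last lemma supplies a suitable pair $(Z,f)$. This pair is fixed before the clocks are drawn, so no union bound over the adversary's choices is needed.

**Lemma 5.4.** *Let $u\in(0,1]$ and $40(k+b)\le\theta\le un$. There are $f>0$ and $Z\subseteq X$, not depending on the clocks, with*
$$|Z|\le\theta\quad\text{and}\quad u\sum_{y\in X}d_y\le2\theta,$$
*such that the following event fails with probability at most $e^{-\theta/16}$: every nonempty $P\subseteq X$ with $|Q_u\setminus P|\le b$ has $\operatorname{price}(P)\ge f$. For pairwise independent clocks, it fails with probability at most $100(k+b)/\theta$.*

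Between times $g(u)$ and $g(2u)$, the observed prefix contains all but $b$ points of $Q_u$ and is contained in $Q_{g(2u)}$. Lemmas 5.3 and 5.4 then bound the expected load of this period by $O((k+b)g(2u)/u)$. Summing over dyadic $u$ produces $\Gamma_g$. Appendix C gives the details.

### 5.3 Theorem 4.2: proof overview

The hard input has many widely separated distance levels, about $g(u)/u$ for each dyadic $u$. At time $g(u)$, the adversary releases a burst of about $k$ new groups at each of these levels, in increasing order of level.

For each burst, we build an alternative input with the same observed history. In the alternative, this level and all higher ones typically contain fewer than $k$ groups in total. Rejecting a singleton group from the burst then violates the risk guarantee. Singletons cannot be recognized on arrival, so the algorithm must accept a constant fraction of the burst.

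The main step is to imitate the many small groups at higher levels using a few large groups. We do this by halving the clocks of suitably chosen large groups. The arrivals displaced by this operation are replaced in the same way, and the resulting series telescopes. A separate construction gives the term proportional to $b$. Both are in Appendix D.

## 6 Discussion

A number of centers independent of $n$ is achievable for all $k$ and $\delta$ whenever $g(u)\to0$ as $u\to0$. Under the hypotheses of Theorem 4.2, this condition is also necessary. A single algorithm attains the optimal number across these adversaries, up to constant factors in the number and in $\delta$.

It remains open whether the same guarantee can be obtained with memory comparable to the number of centers. We also do not know whether the extra factor $J$ is needed for pairwise independent clocks.

## Appendix A. Proof of Theorem 4.1, part 1

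If $R^*=0$, then $n\le k$. With probability at least $1-k\eta$ the idle prefix is empty, and every point is selected in step (a). Assume from now on that $R^*>0$.

For $c\in\mathrm{OPT}$ and $a>0$, call the pair $(c,a)$ *heavy* if $a|B(c,a)|\ge f^*$. Call a heavy pair *good* if also $|B(c,10a)|<4k|B(c,a)|$.

**A good pair has a center nearby.** Let $(c,a)$ be good and put $W=B(c,a)$. Suppose that $|W\cap A|<|W|/2$. Then $W^+$ is disjoint from $A$. By (1) and Lemma 5.1(2), every $y\in W^+$ has $r_y\le4a$.

Suppose $z$ blocks some $y\in W^+$. Then $\rho(z,c)\le9a$ and $m_zs_y\ge16k$. In particular $m_z>1$, so $|A|\ge2k$, and
$$r(z,A,f_0)=f_0/m_z\le f_ys_y/(16k)\le a.$$
By Lemma 5.1(4), the points $z$ that block members of $W^+$ are therefore the centers of disjoint balls inside $B(c,10a)$, and the ball of $z$ contains at least $m_z$ points. Each $z$ blocks at most $m_z/(8k)$ points. So the number of blocked points in $W^+$ is at most
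$$|B(c,10a)|/(8k)<|W|/2.$$
Hence $W^+$ contains an active point, and (2) gives
$$\rho(c,T_{\rm out})\le25a.\tag{3}$$

**Every heavy pair leads to a good pair.** Suppose $(c,a)$ is heavy but not good. Then $|B(c,10a)|\ge4kf^*/a$. At most $2R^*/a=kf^*/a$ points are farther than $a/2$ from $\mathrm{OPT}$. So some $c'\in\mathrm{OPT}$ has at least $3f^*/a$ points of $B(c,10a)$ within distance $a/2$. The pair $(c',a/2)$ is heavy, and $\rho(c,c')\le10.5a$.

Repeating this step ends at a good pair, since heavy pairs have $a\ge f^*/n$. If (3) holds for $(c',a/2)$, then it holds for $(c,a)$, because $10.5a+12.5a\le25a$.

**The risk bound.** For each $c\in\mathrm{OPT}$, with optimal cluster $C^*_c$, set
$$a_c=2\big(f^*+R(C^*_c,\{c\})\big)/|C^*_c|.$$
At least half of $C_c^*$ lies in $B(c,a_c)$, so $(c,a_c)$ is heavy. Fix a good pair reached from it. This gives at most $k$ balls, which depend only on $X$.

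By Markov's inequality, each of these balls has at least half of its points in $A$ with probability at most $2\eta$. So with probability at least $1-2k\eta=1-\delta$, inequality (3) holds for all pairs $(c,a_c)$. In that case,
$$R(X,T_{\rm out})\le R^*+25\sum_c|C^*_c|a_c\le R^*+50(kf^*+R^*)=151R^*.\qquad∎$$

## Appendix B. Counting centers in a fixed order

Both proofs use the following observation.

**Lemma B.1.** *Let $x$ and $x'$ be selected ordinary points, with $x$ earlier. If some point $p$ has $\rho(x,p)\le2r_x$ and $\rho(x',p)\le2r_{x'}$, then $s_{x'}<s_x/2$.*

*Proof.* Step (d) gives $6r_{x'}<\rho(x,x')\le2r_x+2r_{x'}$, so $r_{x'}<r_x/2$. Also $f_{x'}\ge f_x$. ∎

### B.1 Proof of Lemma 5.2

For $z\in Z_0$, let $\sigma_z$ be the sum of $s_y$ over all points that $z$ blocks. When $z$ blocks $y$ with current budget $h$, we have $h\ge2/s_y\ge2$. Therefore $\ln\frac h{h-1}\le\frac2h\le s_y$. It follows that, at all times,
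$$h_z\ge e^{-\sigma_z}m_z/(8k).\tag{4}$$

Let $x$ be irregular, with witness $w$, and put $W=P_x\cap B(w,r_x/10)$. Every $y\in W^+$ satisfies $\rho(x,y)\le1.2r_x$. By Lemma 5.1(2), it also satisfies
$$r(y,P_y,f_x)\le2f_x/|W|+r_x/5\le0.4r_x.$$
In particular $x\notin W^+$. No $y\in W^+$ is active, since otherwise (2) would give $\rho(x,T)\le1.2r_x+2.4r_x$ when $x$ arrives, and $x$ would not be selected.

Assign to each $y\in W^+$ a point $z(y)\in Z_0$. If $y$ was blocked, take the point that blocked it. If $y\in A$, take its representative from Lemma 5.1(4), or $y$ itself when $|A|<2k$. By monotonicity of radii, $\rho(y,z(y))\le0.8r_x$ in every case. Hence $\rho(x,z(y))\le2r_x$.

Let $z$ maximize $m_z$ among the points $z(y)$, and charge $x$ to $z$. We bound $|W^+|$ in terms of $m_z$.

* There are at most $2km_z$ points in $W^+\cap A$. This is immediate if $|A|<2k$. Otherwise, each contributes at least $1/m_z$ to $\Phi(A,f_0)=2k$.
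* There are at most $|Z_0|m_z/(8k)\le m_z$ blocked points in $W^+$, since $|Z_0|\le2k$.

As $|W^+|\ge5/s_x$, we get $s_x\ge1/(km_z)$. On the other hand, $x$ was not blocked, so (4) gives $s_x<16ke^{\sigma_z}/m_z$.

By Lemma B.1, the values $s_x$ of successive points charged to $z$ decrease by factors greater than 2. So at most $\log(32k^2)+2\sigma_z$ points are charged to $z$. Summing over $Z_0$, there are at most $2k\log(32k^2)+2\sum_{y\in S}s_y$ irregular points. Adding the regular points and the fewer than $2k$ points selected in step (a) proves the lemma. ∎

### B.2 Proof of Lemma 5.3

Write $n_z=|C_z\cap B'|$ and $n'_z=|C_z\cap A'|$, and let
$$D=\sum_{y\in B'}d_y,\qquad D_z=\sum_{y\in C_z\cap B'}d_y,\qquad G=\sum_{z\in Z}\log^+\frac{n_z}{1+n_z'}.$$

**Regular points.** Each regular $x\in S$ pays $(r_x-\rho(x,y))_+/f_x$ to each $y\in P_x$. Its payments sum to 1, and each is at most $s_x$. Call a positive payment *outer* if $d_y\ge s_x/10$, and *inner* otherwise.

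Fix $y$. Lemma B.1 applies to the points that pay $y$. The first one to make an outer payment has $s_x\le10d_y$, so the outer payments to $y$ total at most $20d_y$.

If $x$ makes an inner payment to $y$, then $y$ belongs to a cell $C_z$, and $\rho(y,z)=fd_y<r_x/10$. Thus $\rho(x,z)\le1.1r_x$. Fix a cell $C_z$ that receives an inner payment, and let $x$ be the first point to make one. By Lemma B.1, the inner payments to $C_z$ total at most
$$\sum_{i\ge0}\min\{1,2^{-i}s_xn_z\}\le3+\log^+(s_xn_z).$$

Since $x$ is regular, fewer than $10/s_x$ points of $C_z\cap A'$ have $d_y<s_x/10$. At most $10D_z/s_x$ have $d_y\ge s_x/10$. Hence $s_x(1+n'_z)\le11(1+D_z)$, and
$$\log^+(s_xn_z)\le4+2D_z+\log^+\frac{n_z}{1+n'_z}.$$
Adding all payments, $S$ contains at most $7|Z|+22D+G$ regular points.

**The sum of the $s_x$.** If $x$ belongs to no cell, then $s_x\le1=d_x$. Now list $C_z\cap B'$ in arrival order as $y_1,\dots,y_{n_z}$. If $y_i\in S$, then $i>n'_z$. Apply Lemma 5.1(1), and then Lemma 5.1(2) with $C=\{y_l:i/2<l\le i\}$. This gives
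$$s_{y_i}\le\frac{r(y_i,P_{y_i},f)}f\le\frac2i+d_{y_i}+\frac2i\sum_{i/2<l\le i}d_{y_l}.$$
We have $\sum_{i=l}^{2l-1}2/i\le2$ and $\sum_{n'_z<i\le n_z}2/i\le2+2\log^+\frac{n_z}{1+n'_z}$. Therefore
$$\sum_{x\in S}s_x\le2|Z|+3D+2G.$$
Together, the two bounds give $\operatorname{load}(S)\le11|Z|+28D+5G$. ∎

## Appendix C. Proof of Theorem 4.1, parts 2 and 3

We use the following case of the inequality for self-bounding functions of Boucheron et al. (2000). Let $F$ be a nonnegative function on subsets of a finite set. Suppose that, for all $S$ and $y$,
$$0\le F(S)-F(S\setminus\{y\})\le1\qquad\text{and}\qquad\sum_{y\in S}\big(F(S)-F(S\setminus\{y\})\big)\le F(S).$$
If $Q$ contains each element independently, then for $t>0$,
$$\mathbb P[F(Q)\le\mathbb EF(Q)-t]\le\exp\big(-t^2/(2\mathbb EF(Q))\big).\tag{5}$$

### C.1 Proof of Lemma 5.4

**Choosing $f$ and $Z$.** For $f>0$, put $\bar r(y)=r(y,X,f/u)$ and $\omega_y=\min\{1,\bar r(y)/f\}$. The quantity $u\sum_y\omega_y$ is continuous in $f$. It equals $un$ for small $f$, and by Lemma 5.1(2) it is at most $1+o(1)$ as $f\to\infty$. Choose $f$ so that it equals $\theta$. Let
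$$Z=\{z\in Z(X,f/u):\bar r(z)<f\}.$$

If $\omega_y<1$, the representative of $y$ lies in $Z$. Thus $d_y\le2\omega_y$ for all $y$, and $u\sum_yd_y\le2\theta$. For $z\in Z$, every $y$ in the open ball of radius $\bar r(z)$ around $z$ has $f\omega_y\ge\bar r(z)-\rho(y,z)$. So the weights $\omega_y$ in this ball sum to at least $1/u$. These balls are disjoint, which gives $|Z|\le\theta$.

**A sufficient condition.** Define $F(Q)=\max_{S\subseteq Q}\Phi(S,f)$. Let $P$ be nonempty with $|Q_u\setminus P|\le b$. Apply Lemma 5.1(3) with $T=Z(P,f)\cup(Q_u\setminus P)$ to any subset of $Q_u$, and then Lemma 5.1(4). This yields
$$F(Q_u)\le b+5\Phi(P,f).$$
Hence the event in the lemma holds whenever $F(Q_u)\ge10(k+b)$.

For $y\in X$, let
$$\xi_y=\frac1f\sum_{y'\in Q_u\setminus\{y\}}(f\omega_y-\rho(y,y'))_+.$$
Since $f\omega_y\le\bar r(y)$, pairwise independence gives $\mathbb E[\xi_y\mid y\in Q_u]\le1$. For $y\in Q_u$, the sum defining $r(y,Q_u,f)$ is at most $f(1+\xi_y)$ at radius $f\omega_y$. By convexity, $r(y,Q_u,f)\ge f\omega_y/(1+\xi_y)$. Therefore
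$$F(Q_u)\ge\sum_{y\in Q_u}\frac{\omega_y}{1+\xi_y}.\tag{6}$$

**Independent clocks.** By (6) and Jensen's inequality, $\mathbb EF(Q_u)\ge\theta/2$. To check the conditions of (5), note first that $F$ is monotone. Let $S^*$ attain the maximum in $F(S)$. Deleting a point outside $S^*$ does not change $F(S)$. Deleting $y\in S^*$ decreases it by at most $r(y,S^*,f)/f\le1$, because the other radii in $S^*$ can only increase. These bounds sum to $F(S)$.

By (5), with probability at least $1-e^{-\theta/16}$ we have $F(Q_u)\ge\theta/4\ge10(k+b)$.

**Pairwise independent clocks.** Let $Y=\sum_{y\in Q_u}\omega_y$ and $V=\sum_{y\in Q_u}\omega_y(1+\xi_y)$. Then $\mathbb EY=\theta$, $\operatorname{Var}Y\le\theta$ and $\mathbb EV\le2\theta$. By Chebyshev's and Markov's inequalities, both
$$Y\ge\theta/2\qquad\text{and}\qquad V\le\theta^2/(40(k+b))$$
hold except with probability $4/\theta+80(k+b)/\theta\le100(k+b)/\theta$. When they hold, (6) and the Cauchy–Schwarz inequality give $F(Q_u)\ge Y^2/V\ge10(k+b)$. ∎

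### C.2 Summing over phases

We may assume that $\Gamma:=\Gamma_g(\eta)$ is finite. Its terms are indexed by $j=0,\dots,J-1$. Each term is at least 1, so $\Gamma\ge J\ge\log(1/\eta)$. The first two terms in Lemma 5.2 are therefore $O(k\Gamma)$.

Fix $j<J$. Put $u=2^{-j-1}$, $v=g(2u)$ and $\Lambda_j=v/u\ge2$. Note that $\sum_j\Lambda_j=2\Gamma$. *Phase $j$* consists of the ordinary points with $g(u)<\tau_x\le v$. The phases partition the ordinary points. Let $N_j$ be the load of phase $j$.

If the phase is nonempty, let $A'$ be the set of points preceding it. By Definition 3.1, $|Q_u\setminus A'|\le b$, and every $x$ in the phase has $P_x\subseteq Q_v$.

Let $40(k+b)\le\theta\le un$, and take $(Z,f)$ from Lemma 5.4. Define
$$D=\sum_{y\in Q_v}d_y,\qquad G=\sum_{z\in Z}\log^+\frac{|C_z\cap Q_v|}{1+|C_z\cap Q_u|}.$$
If $b_z$ points of $C_z\cap Q_u$ are missing from $A'$, then replacing $Q_u$ by $A'$ increases the term of $z$ by at most $\log(1+b_z)\le b_z$. So on the event of Lemma 5.4, Lemma 5.3 gives
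$$N_j\le11\theta+5b+28D+5G,\qquad\text{where }\mathbb ED\le2\theta\Lambda_j.\tag{7}$$
If $\theta>un$, then (7) always holds with $D=|Q_v|$ and $G=0$, because $N_j\le3|Q_v|$.

**Part 2.** The variable $D$ is a sum of independent terms in $[0,1]$. Hence $\mathbb Ee^D\le e^{(e-1)\mathbb ED}$, and $\mathbb P[D>6\theta\Lambda_j]\le e^{-\theta}$.

Conditional on $|C_z\cap Q_v|=m$, the variable $|C_z\cap Q_u|$ has distribution $\operatorname{Bin}(m,1/\Lambda_j)$. The standard bound $\mathbb E[1/(1+\operatorname{Bin}(m,p))]\le1/((m+1)p)$ shows that each ratio in $G$ has expectation at most $\Lambda_j$. The cells are disjoint, so
$$\mathbb E2^G\le(1+\Lambda_j)^\theta\le2^{\theta\Lambda_j}.$$
Thus $\mathbb P[G>2\theta\Lambda_j]\le e^{-\theta}$. Substituting in (7),
$$\mathbb P[N_j>200\theta\Lambda_j]\le3e^{-\theta/16}\qquad\text{for all }\theta\ge40(k+b).$$

Let $Y_j=\big(N_j/(200\Lambda_j)-40(k+b)\big)_+$. Integrating the tail bound gives $\mathbb Ee^{Y_j/32}\le4$. By convexity, the weighted average $\bar Y=\sum_j\Lambda_jY_j/(2\Gamma)$ also satisfies $\mathbb Ee^{\bar Y/32}\le4$. So with probability at least $1-4e^{-t}$,
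$$\sum_jN_j\le400\,\Gamma\,\big(40(k+b)+32t\big).$$
Lemma 5.2 completes the proof of part 2.

**Part 3.** Let $\mu=u|C_z|$. The term of $z$ in $G$ is at most
$$\log\Big(1+\frac{|C_z\cap Q_v|}{1+\mu}\Big)+\log^+\frac{1+\mu}{1+|C_z\cap Q_u|}.$$
By Jensen's inequality, the first summand has expectation at most $\log(1+\Lambda_j)$. By Chebyshev's inequality, $\mathbb P[|C_z\cap Q_u|<\mu/2]\le4/\mu$. So the second summand has expectation at most $1+(4/\mu)\log(1+\mu)\le7$. The upper bound on $N_j$ in (7) therefore has expectation $O(\theta\Lambda_j)$.

Take $\theta=200(k+b)J/\varepsilon$. With probability at least $1-\varepsilon/2$, inequality (7) holds in all phases. By Markov's inequality, with probability at least $1-\varepsilon/2$, these upper bounds sum to $O(\theta\Gamma/\varepsilon)$. Lemma 5.2 gives part 3. ∎

## Appendix D. Proof of Theorem 4.2

We prove a lower bound proportional to $k$ when $g(u)\ge\min\{1,2u\}$, and one proportional to $b$ when $b\ge100k$. Together they imply the theorem. We use random inputs. The assumed guarantee holds for them by averaging, and a lower bound on the expected number of centers holds for some fixed input in their support.

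### D.1 Common setup

**Metrics.** The points are divided into *groups*, and each group has a *level* in $\{0,\dots,L\}$. Level 0 has a single group. Fix $W>n\alpha(n)$. Distinct points of one group are at distance 1. Points in different groups, of levels $i$ and $i'$, are at distance $W^{\max\{i,i'\}}$. This is an ultrametric.

Suppose that $\ell\ge1$ and the levels $\ell,\dots,L$ contain at most $k-1$ groups. Choosing one center in each nonempty such group, and one among the remaining points, shows that $R^*\le nW^{\ell-1}$. Rejecting a singleton group of level $\ell$ gives risk at least $W^\ell>\alpha(n)R^*$. We call this a *failure*. It must have probability at most $\delta$.

**Virtual times.** Our adversaries release each point at a *virtual time* $V_x$, in non-decreasing order of these times, and stamp it with $\tau_x=g(V_x)$. The *view* of a prefix consists of its virtual times, its levels and its partition into groups. It determines everything the algorithm observes.

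**Padding.** The construction of the positive levels will not depend on $n$. If they contain $m$ points, level 0 gets $n-m$ points, each with $V_x=U_x$. The event $m\ge n$ has probability $o(1)$ as $n\to\infty$, and on it we use an arbitrary input.

We compare views only up to virtual time $1/2$. For each fixed $m$, the total variation distance between $\operatorname{Bin}(n-m,1/2)$ and $\operatorname{Bin}(n,1/2)$ tends to 0. So, at a cost of $o(1)$ in total variation, the level-0 arrivals in these views may be taken to be independent of the positive levels, with the same law in all our inputs. We do so below, and let $n\to\infty$ with all other parameters fixed.

**Scales.** Call $u=2^{-j}$ *eligible* if $j\ge1$ and $g(u)\ge C_0\delta/k$. The scale $1/2$ is eligible, and the term $j=0$ of $\Gamma_g$ equals 1. Hence
$$\sum_{u\text{ eligible}}g(u)/u\ge\Gamma_g(C_0\delta/k)/2.$$
It suffices to prove the bounds with $\Gamma_g$ replaced by $\sum_{u\in\mathcal U}g(u)/u$, for an arbitrary finite set $\mathcal U$ of eligible scales.

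Each level $\ell\ge1$ will have a scale $u_\ell\in\mathcal U$. We number the levels so that $u_\ell$ is non-decreasing, and write $v_\ell=g(u_\ell)$.

### D.2 The term proportional to $k$

Assume $g(u)\ge\min\{1,2u\}$. By keeping one residue class of $j$ modulo 10, we may assume that the ratios between scales in $\mathcal U$ are powers of $2^{10}$. This loses a factor of at most 10. Create $\lfloor g(u)/u\rfloor$ levels for each $u\in\mathcal U$. It suffices to show that $\Omega(kL)$ centers are selected in expectation. Let $\kappa=k/200$.

**The input $H$.** A *$(c,\lambda)$-family* consists of $\operatorname{Poisson}(c)$ groups with independent $\operatorname{Poisson}(\lambda)$ sizes. We count empty groups too. The clocks of each group form a Poisson process of rate $\lambda$ on $(0,1)$. All families are independent. Level $\ell$ contains:

* two *burst families*, with parameters $(\kappa,1/v_\ell)$ and $(\kappa,1)$;
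* for each $w\in\mathcal U$ with $w\le u_\ell$, a *cover family* with parameters $(c_{\ell,w},1/w)$, where $c_{\ell,w}=32\kappa\sqrt{u_\ell w}/v_\ell$.

The adversary sets $V_x=U_x$, with one exception. If the earliest clock of a group in a burst family of level $\ell$ lies in $(u_\ell,v_\ell]$, the corresponding point gets $V_x=u_\ell$. These points form *burst $\ell$*, and are released in random order. Simultaneous bursts are released in increasing order of level. Since $U_x\le g(V_x)\le g(U_x)$, this is a $(g,0)$-adversary.

**The input $I_\ell$.** Fix $\ell$, and write $u=u_\ell$ and $v=v_\ell$. Levels up to $\ell$ are generated and released as in $H$. From each level $i>\ell$, delete the burst families and the cover families with $w>u$.

The number $K$ of groups at levels $\ell,\dots,L$ in $I_\ell$ is Poisson. There are at most $g(u')/u'$ levels of scale $u'$, so
$$\mathbb EK\le2\kappa+32\kappa\sum_{\substack{w,u'\in\mathcal U\\w\le u\le u'}}\sqrt{w/u'}\le2\kappa+32\kappa(32/31)^2\le37\kappa.$$
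By Markov's inequality,
$$\mathbb P[K\le k-2]\ge1-\frac{37\kappa}{k-1}\ge\frac12.\tag{8}$$

**Lemma D.1.** *There is a $(g,0)$-adversary for $I_\ell$ under which the view through the end of burst $\ell$ has the same law as in $H$.*

*Proof.* Levels are independent, so fix $i>\ell$. Let $\pi^t_\lambda$ be the law of a rate-$\lambda$ Poisson process on $(0,t]$, restricted to nonempty configurations and not renormalized. In $H$, the visible groups of level $i$ form a Poisson process of configurations with intensity $\sum c\,\pi^u_\lambda$, where the sum is over the families $(c,\lambda)$ of that level.

Let $\mathcal D$ be the list of families deleted from level $i$. Each has $\lambda\le1/u$. The cover family with $w=u$ is retained. Write its parameters as $(c_*,1/u)$. From the definition of $c_{i,w}$,
$$\sum_{(c,\lambda)\in\mathcal D}c\lambda\le\frac{2\kappa}{v_i}+\frac{c_*}u\sum_{h\ge1}32^{-h}\le\Big(\frac1{16}+\frac1{31}\Big)\frac{c_*}u\le e^{-2}\frac{c_*}u.\tag{9}$$

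For $\lambda\le1/u$, the density of $\pi^{2u}_\lambda$ with respect to $\pi^{2u}_{1/u}$, at a configuration of $p\ge1$ points, is $(\lambda u)^pe^{2-2\lambda u}\le e^2\lambda u$. By (9), the measure
$$\nu:=\sum_{(c,\lambda)\in\mathcal D}c\sum_{h\ge1}\pi^{2u}_{\lambda/2^h}$$
therefore satisfies $\nu\le c_*\pi^{2u}_{1/u}$.

The adversary examines each group of the family $(c_*,1/u)$ that has a clock in $(0,2u]$. It independently marks the group with probability $d\nu/d(c_*\pi^{2u}_{1/u})$, evaluated at the group's configuration on $(0,2u]$. Points of marked groups get $V_x=U_x/2$. This is allowed because $g(U_x/2)\ge U_x$. All other points of level $i$ get $V_x=U_x$.

The marked and unmarked groups form independent Poisson processes with intensities $\nu$ and $c_*\pi^{2u}_{1/u}-\nu$. Halving times maps $\pi^{2u}_\lambda$ to $\pi^u_{2\lambda}$. Restricting to $(0,u]$ and discarding empty configurations maps $\pi^{2u}_\lambda$ to $\pi^u_\lambda$. So the visible groups of this family have intensity
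$$c_*\pi^u_{1/u}+\sum_{(c,\lambda)\in\mathcal D}c\sum_{h\ge1}\big(\pi^u_{\lambda/2^{h-1}}-\pi^u_{\lambda/2^h}\big)=c_*\pi^u_{1/u}+\sum_{(c,\lambda)\in\mathcal D}c\,\pi^u_\lambda.$$
The series converges because $\pi^u_\lambda$ has total mass at most $\lambda u$. The contribution of the deleted families is restored exactly. ∎

**The algorithm must accept many points of burst $\ell$.** Consider $I_\ell$ with this adversary. Since $u\le v/2$, the size $N$ of burst $\ell$ is Poisson with mean between $\kappa(e^{-1/2}-e^{-1})\ge\kappa/5$ and $2\kappa$.

The expected number of burst points that are singleton groups of the family $(\kappa,1)$ is $\kappa(v-u)/e\ge\kappa v/(2e)$. The groups contributing to the burst have no earlier arrivals, and they form a Poisson process independent of the other groups. Condition on the view through the burst, on the algorithm's randomness and on $K$. By Poisson marking, the burst points are then singletons independently, each with the same probability $p\ge v/(4e)\ge v/11$.

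Let $Y$ be the number of rejected points of the burst, and let $E$ be the event $K\le k-1$. On $E$ we have $Y\le k$, and rejecting a singleton is a failure. By concavity,
$$\delta+o(1)\ge\mathbb E\big[\mathbf 1_E(1-(1-p)^Y)\big]\ge\frac{1-e^{-pk}}k\,\mathbb E[\mathbf 1_EY].$$
Since $pk\ge C_0\delta/11$ and $C_0\delta\le1$, we have $1-e^{-pk}\ge C_0\delta/22$. Thus
$$\mathbb E[\mathbf 1_EY]\le22k/C_0+o(1).$$

The variables $N$ and $K-N$ are independent and Poisson. Together with (8), this gives
$$\mathbb E[\mathbf 1_EN]=\mathbb EN\cdot\mathbb P[K\le k-2]\ge k/2000.$$
Consequently $\mathbb E\min\{k,N-Y\}\ge k/4000-o(1)$.

The variable $\min\{k,N-Y\}$ is a bounded function of the view and the algorithm's randomness. By Lemma D.1, the same bound holds in $H$. The bursts of $H$ are disjoint, so on $H$,
$$\mathbb E|T_{\rm out}|\ge kL/4000-o(1).$$

### D.3 The term proportional to $b$

Assume $b\ge100k$, with $g$ arbitrary. For each $u\in\mathcal U$, create $\lfloor bg(u)/(100u)\rfloor\ge bg(u)/(200u)$ levels. It suffices to show that $\Omega(L)$ centers are selected in expectation.

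**The input $H$.** Level $\ell$ consists of $\lceil1/v_\ell\rceil\le2/v_\ell$ singleton groups. The adversary sweeps virtual time from 0 to 1 and keeps a buffer.

* An unreleased point of positive level enters the buffer when its clock is reached.
* Whenever the buffer has more than $b/2$ points, a point of the lowest level in it is released.
* At virtual time $u_\ell$, one unreleased point of level $\ell$ with clock at most $v_\ell$ is released, if there is one. Call it *probe $\ell$*. Simultaneous probes are released in increasing order of level.
* At virtual time 1, the buffer is emptied.

Every timestamp is at least the corresponding clock. Every overdue point is in the buffer, which never has more than $b/2+1$ points. So this is a $(g,b)$-adversary.

Let $E_\ell$ be the event that probe $\ell$ exists and that no point of level at least $\ell$ precedes it. The expected number of points of level at least $\ell$ with clock at most $u_\ell$ is at most
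$$\sum_{u'\in\mathcal U,\ u'\ge u_\ell}\frac{bg(u')}{100u'}\cdot\frac{2u_\ell}{g(u')}\le\frac b{25}.$$
With probability at least $1-2/25$ there are at most $b/2$ such points, and then none of them is forced out of the buffer before the probe. With probability at least $1-1/e$, some point of level $\ell$ has clock at most $v_\ell$. Hence $\mathbb P[E_\ell]\ge1/2$.

**The input $I_\ell$.** Levels below $\ell$ are as in $H$. Level $\ell$ consists of $k-1$ singletons, and there are no higher levels.

The adversary simulates the strategy for $H$. It uses imaginary points with fresh clocks for the levels $\ell,\dots,L$, and ignores their releases. It holds the $k-1$ real singletons until the end, with one exception: when the simulation releases probe $\ell$, it releases a real singleton with clock at most $v_\ell$, if one exists. At most $b/2+k\le b$ points are ever overdue.

Such a singleton exists, independently of the simulation, with probability
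$$1-(1-v_\ell)^{k-1}\ge1-e^{-C_0\delta/2}\ge C_0\delta/4.$$
If it exists and $E_\ell$ holds in the simulation, the view through the probe equals the simulated view of $H$. Rejecting the probe is then a failure. Therefore
$$\frac{C_0\delta}4\,\mathbb P_H[E_\ell\text{ holds and probe }\ell\text{ is rejected}]\le\delta+o(1).$$

So in $H$, each probe is selected with probability at least $1/2-4/C_0-o(1)\ge1/4$. Summing over the levels gives $\mathbb E|T_{\rm out}|\ge L/4$. This completes the proof of Theorem 4.2. ∎
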